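# A Short Proof that Jordan $k$-Derivations of 2-Torsion Free Semiprime $\Gamma_N$-Rings are $k$-Derivations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty and Paul showed that, on a 2-torsion free prime $\Gamma$-ring in the sense of Nobusawa, Jordan $k$-derivations are $k$-derivations. We give a short, self-contained proof, which consists in differentiating one identity twice. It needs no separation of variables and no distinction between the commutative and noncommutative cases, and it applies to every 2-torsion free semiprime Nobusawa $\Gamma$-ring.

**AMS (MOS) Subject Classification Codes:** Primary 16N60, Secondary 16W25.

**Key Words:** $k$-derivation, Jordan $k$-derivation, Nobusawa gamma ring, prime and semiprime gamma rings.

## 1. Introduction

A *$\Gamma_N$-ring* (Nobusawa [11]; see also Barnes [1]) consists of abelian groups $M$ and $\Gamma$ with products $M\times\Gamma\times M\to M$ and $\Gamma\times M\times\Gamma\to\Gamma$, additive in each argument, such that
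$$(a\alpha b)\beta c=a(\alpha b\beta)c=a\alpha(b\beta c)\qquad(a,b,c\in M,\ \alpha,\beta\in\Gamma).$$
One also requires that $M\alpha M=0$ only for $\alpha=0$, but we shall not use this.

We call $M$ *2-torsion free* if $2a=0$ forces $a=0$. It is *prime* if $a\Gamma M\Gamma b=0$ forces $a=0$ or $b=0$, and *semiprime* if $a\Gamma M\Gamma a=0$ forces $a=0$.

Let $d:M\to M$ and $k:\Gamma\to\Gamma$ be additive. Following Kandamar [10], $d$ is a *$k$-derivation* if
$$d(a\alpha b)=d(a)\alpha b+ak(\alpha)b+a\alpha d(b)\qquad(a,b\in M,\ \alpha\in\Gamma).$$
It is a *Jordan $k$-derivation* if this holds whenever $b=a$. Our subject is the main theorem of Chakraborty and Paul [5, Theorem 15], the last article in Volume 40 of the *Punjab University Journal of Mathematics*. It says that the two notions agree when $M$ is 2-torsion free and prime.

For 2-torsion free rings, the corresponding result is due to Herstein [9] in the prime case, and to Cusack [7] and Brešar [2] in the semiprime case. The shortest earlier argument known to us is that of Brešar and Vukman [3] for prime rings, and [5] follows the same plan:

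1. derive formulas for $d$ on triple products;
2. expand $d$ on a longer product in two ways, and cancel to relate the failure of the Leibniz rule at $a,b$ to the commutator of $a,b$;
3. separate the variables, so that this commutator can be replaced by any other;
4. treat commutative and noncommutative $M$ separately.

Here a single rule for differentiating identities replaces the expansions in the first two steps, and the last two steps disappear. The model is a fact from calculus: if $f^2$ is constant, then $ff'=0$ and $(f')^2+ff''=0$, whence $(f')^3=0$. The commutator will play the part of $f$.

Several ingredients are borrowed. The identity of Lemma 5 rearranges one used for Jordan homomorphisms by Smiley [12] and later authors, and the sign computation in Lemma 6 belongs to the same classical argument; see [4, Sections 4 and 5]. The derivative in Definition 1 is the usual action of an endomorphism on multilinear maps (compare [8]). The idea of applying $d$ a second time comes from Brešar [2], who uses it after separating the variables and showing that the failure of the Leibniz rule is central. Our point is that the second differentiation makes both of those steps unnecessary. Semiprime $\Gamma_N$-rings are also treated in [6], so we claim novelty only for the proof.

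## 2. Main Results

Throughout, $M$ is a $\Gamma_N$-ring, and $d:M\to M$ and $k:\Gamma\to\Gamma$ are additive.

**Definition 1.** An *operation* is a map $P:M\times\Gamma\times M\to M$ that is additive in each argument. Its *derivative* is the operation $P'$ defined by
$$d\big(P(x,\xi,y)\big)=P'(x,\xi,y)+P(d(x),\xi,y)+P(x,k(\xi),y)+P(x,\xi,d(y)).\tag{2.1}$$
We use the three operations
$$\Pi(a,\alpha,b)=a\alpha b,\qquad J(a,\alpha,b)=a\alpha b+b\alpha a,\qquad C(a,\alpha,b)=a\alpha b-b\alpha a.$$

**Remark 2.** The map $d$ is a $k$-derivation exactly when $\Pi'=0$. If $d$ is a Jordan $k$-derivation, then replacing $a$ by $a+b$ in the formula for $d(a\alpha a)$ gives $J'=0$.

**Definition 3.** A *term* is either a variable ranging over $M$, or has the form $P(s,\xi,t)$, where $P$ is an operation, $s$ and $t$ are terms, and $\xi$ is a variable ranging over $\Gamma$.

An integer combination $E$ of terms is *balanced* if each of its variables occurs exactly once in every term or exactly twice in every term. We form $E'$ by the product rule: each term is replaced by the sum of all terms obtained from it by priming one occurrence of an operation.

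**Lemma 4.** *If a balanced $E$ vanishes for all values of its variables, then so does $E'$.*

*Proof.* For a variable $v$, let $\dot v$ mean $d(v)$ or $k(v)$, according as $v$ ranges over $M$ or $\Gamma$. Applying (2.1) repeatedly, from the outermost operation inwards, gives
$$0=d(E)=E'+\sum_v E_v ,$$
where $E_v$ arises from $E$ by replacing one occurrence of $v$ by $\dot v$ in all possible ways and adding.

Regard $E$ as a function of $v$, with the other variables fixed. If $v$ occurs once in each term, then $E_v=E(\dot v)$. If it occurs twice, then $E_v=E(v+\dot v)-E(v)-E(\dot v)$. In both cases $E_v=0$, so $E'=0$. $\square$

**Lemma 5.** *For $a,b,x\in M$ and $\alpha,\xi\in\Gamma$, put $c=C(a,\alpha,b)$, $s=J(a,\alpha,b)$ and*
$$T_a(x)=2J\big(a,\alpha,J(a,\alpha,x)\big)-J\big(J(a,\alpha,a),\alpha,x\big).$$
*Then*
$$2J(c,\xi,c)=2J(s,\xi,s)-T_a\big(J(b,\xi,b)\big)-T_b\big(J(a,\xi,a)\big).\tag{2.2}$$

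*Proof.* Multiplying out gives $T_a(x)=4a\alpha x\alpha a$. With $u=a\alpha b$ and $v=b\alpha a$, we have $s=u+v$ and $c=u-v$. Hence
$$J(s,\xi,s)-J(c,\xi,c)=4u\xi v+4v\xi u=T_a(b\xi b)+T_b(a\xi a).$$
Now multiply by 2. $\square$

**Lemma 6.** *Let $M$ be 2-torsion free and semiprime. Suppose that $x,y,z\in M$ satisfy*
$$J(y,\xi,x)=0\quad\text{and}\quad J(y,\xi,y)+J(z,\xi,x)=0\qquad\text{for all }\xi\in\Gamma.$$
*Then $y=0$.*

*Proof.* Since $\Gamma M\Gamma\subseteq\Gamma$, semiprimeness shows that $m\Gamma m=0$ forces $m=0$.

Fix $\xi\in\Gamma$ and put $w=y\xi y$. For $\eta\in\Gamma$, use the first hypothesis with $\xi y\eta$, $\xi$ and $\eta$ in turn:
$$w\eta x=y(\xi y\eta)x=-x\xi y\eta y=y\xi x\eta y=-y\xi y\eta x=-w\eta x.$$
Thus $w\Gamma x=0$. The second hypothesis reads $2w=-z\xi x-x\xi z$, so
$$2w\eta w=-w(\eta z\xi)x-(w\eta x)\xi z=0 .$$
Therefore $w\Gamma w=0$, and $w=0$. As $\xi$ was arbitrary, $y\Gamma y=0$, and $y=0$. $\square$

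**Theorem 7.** *If $M$ is a 2-torsion free semiprime $\Gamma_N$-ring and $d$ is a Jordan $k$-derivation of $M$, then $d$ is a $k$-derivation.*

*Proof.* Write $c$, $c'$, $c''$ for the values of $C$, $C'$, $C''$ at $(a,\alpha,b)$.

In every term of (2.2), each of $a,b,\alpha$ occurs twice and $\xi$ occurs once. So Lemma 4 lets us differentiate this identity. The right side is built from $J$ alone and $J'=0$, so its derivative is zero. Since $J$ is symmetric in its outer arguments, the derivative of the left side is $4J(c',\xi,c)$. Hence
$$J(c',\xi,c)=0\qquad(a,b\in M,\ \alpha,\xi\in\Gamma).$$
This identity is again balanced, and differentiating it gives
$$J(c',\xi,c')+J(c'',\xi,c)=0 .$$
Lemma 6, with $(x,y,z)=(c,c',c'')$, yields $c'=0$. As $a,\alpha,b$ were arbitrary, $C'=0$.

Finally, $2\Pi=J+C$ gives $2\Pi'=J'+C'=0$, and so $\Pi'=0$. $\square$

Since prime implies semiprime, we recover [5, Theorem 15] in full.

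**Corollary 8.** *On a 2-torsion free prime $\Gamma_N$-ring, each Jordan $k$-derivation is a $k$-derivation.*
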